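\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\hP}{\widehat{\mathsf{P}}}
\newcommand{\TM}{\mathsf{TM}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{Byzantine-Robust Distributed Non-Convex Learning with One-Bit Messages and Optimal Dimension Dependence}
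\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of finding a stationary point of a smooth non-convex population loss in dimension $d$. The data are held by $m$ workers, $n$ samples each, and an $\alpha$ fraction of the workers is Byzantine. With a $\delta$-approximate compressor, Ghosh et al.~\cite{ghosh} reach squared gradient norm $\tO(d^2[\frac{\alpha^2}{n}+\frac{1-\delta}{n}+\frac1{mn}])$ if $\delta$ is large compared to $\alpha$, and they ask for the optimal dependence on $d$. We give an algorithm with error $\tO(d[\frac{\alpha^2}{n}+\frac1{mn}])$ for every $\alpha<1/2$ and every $\delta>0$. This holds once $n$ exceeds an explicit polynomial in the other parameters, provided that the Byzantine workers cannot read the data or the uplink messages of the honest ones. The rate is minimax optimal up to logarithmic factors. A worker sends one bit per round, and the number of rounds grows as $\sqrt n$ instead of $n$. Against adversaries who see everything, a simpler variant has error $\tO(\frac{d\alpha^2}{n}+\frac{d^2}{(1-2\alpha)mn})$.
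\end{abstract}

\section{Introduction}
\label{sec:intro}

In distributed and federated learning, a central machine fits a model to data that stay on the worker machines. Uploads are expensive, and some workers may be faulty or hostile. Moreover, each worker has a fixed sample that it must use again and again. The iterates therefore become correlated with the noise in the data, and Byzantine workers can try to strengthen this correlation.

Suppose that $m$ workers hold $n$ independent samples each, that an $\alpha$ fraction is Byzantine, and that each partial derivative of the loss is $v$-sub-exponential. The main theorem of Ghosh, Maity, Kadhe, Mazumdar and Ramchandran~\cite{ghosh} finds a point at which the population loss $F$ satisfies
\begin{equation}
\|\nabla F(w)\|^2=\tO\Big(v^2d^2\Big[\frac{\alpha^2}{n}+\frac{1-\delta}{n}+\frac1{mn}\Big]\Big).
\label{eq:old}
\end{equation}
It needs the compression factor $\delta$ to exceed roughly $6\alpha$, and its exact condition forces $\alpha<0.3$. In contrast, the gradient at one \emph{fixed} point can be estimated with squared error of order
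\begin{equation}
\epsilon_*=v^2d\Big[\frac{\alpha^2}{n}+\frac1{mn}\Big],
\label{eq:star}
\end{equation}
up to logarithms. The second factor $d$ in \eqref{eq:old} comes from a union bound over the parameter space. The same union bound leaves a term $v^2d^2/(mn)$ in the best uncompressed guarantees known to us~\cite{yin,zhu}. Both \cite{ghosh} and \cite{yin} leave the optimal dependence on $d$ open.

Our idea is to take the union bound over the short string that the central machine broadcasts. This does not make the local gradients accurate. It does show that small sample weights exist which would make the trimmed mean accurate along the whole run. The workers learn such weights online, using a second part of their data that is consulted half as often. The second part is corrected by a third, and so on.

\vspace{2mm}
{\bf Our Contributions:} Let $\kappa=\hL\Delta/v^2$, where $\hL$ is the smoothness of the sample losses and $\Delta$ bounds the initial suboptimality.
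\begin{enumerate}
\item If the links to the central machine are private, we reach error $\tO(\epsilon_*)$ for all $\alpha<1/2$, once $n$ exceeds $\kappa^2d(d^2+m)+\tO(d^2)$ (Theorem~\ref{thm:main}). This removes a factor $d$ and the compression term from \eqref{eq:old}, and it is optimal up to logarithms (Proposition~\ref{prop:lower}).
\item Against omniscient adversaries we remove the compression term, and a factor $d$ from the Byzantine term, as soon as $n$ exceeds $\tO(d)$ (Theorem~\ref{thm:omni}).
\item Both results use one bit per worker per round, so they hold for every $\delta>0$. Error $\mathcal O(\epsilon)$ takes $\tO\big(d+d\sqrt{d/n}\,\hL\Delta/\epsilon\big)$ rounds.
\end{enumerate}
We do not determine the optimal rate against omniscient adversaries when $\alpha$ is small, nor the optimal rate for small $n$.

\vspace{2mm}
{\bf Organization:} Sections~\ref{sec:setup} and~\ref{sec:comp} give the model, and Section~\ref{sec:algo} gives the algorithm. Sections~\ref{sec:private} and~\ref{sec:omni} state the guarantees for the two kinds of adversary. All proofs are in the Appendix.

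\subsection{Related Work}

\paragraph{Byzantine Robust Learning} We quote bounds on $\|\nabla F\|^2$ without logarithms. Yin et al.~\cite{yin} obtain $d\,\epsilon_*$ with the trimmed mean. With the median they obtain $v^2d[\frac{\alpha^2}n+\frac d{mn}+\frac1{n^2}]$, assuming bounded skewness and $m\gtrsim d$. Zhu et al.~\cite{zhu} obtain $\sigma^2[\frac\alpha n+\frac d{mn}]$, where $\sigma^2$ bounds the spectral norm of the gradient covariance. Their bound can be better than ours for nearly isotropic noise, but on the class of \cite{ghosh}, $\sigma^2$ can equal $v^2d$. One-pass methods avoid the union bound, but their guarantees decay more slowly in $n$. For example, variance reduction gives $(mn)^{-2/3}$ without failures~\cite{spider}.

\paragraph{Gradient Compression} The methods of \cite{marina,rammal,liu} combine robustness with compression, and \cite{rammal,liu} allow any $\delta>0$ at the cost of a factor $1/\delta$ in the number of rounds. When run on stored data they control the honest empirical loss, so a generalization bound is still needed to reach $F$. Our saving in rounds comes from the gradient-corrected local surrogate of \cite{dane,csl}, which was used with Byzantine workers in \cite{zhou}.

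\paragraph{Data Reuse} Reusing a sample held by one trusted party is the subject of adaptive data analysis, and we claim nothing new for that case. The union bound over transcripts is from Dwork et al.~\cite{dwork}, and answering queries with an online learner goes back to Hardt and Rothblum~\cite{pmw}. The closest idea is that of Gribelyuk et al.~\cite{grib}. They use differential privacy to show that accurate reference weights exist, and thereby bound the corrections made by a learner. Our potential argument adapts the energy inequality for the LMS algorithm~\cite{hsk}. The new element is a reweighting scheme that runs through a trimmed mean. It works without knowing who is honest, and it keeps the Byzantine error at $\alpha^2/n$.

\paragraph{Notation} The letters $C,c$ stand for positive universal constants that may change from line to line. Numbered constants are fixed. The norm $\|\cdot\|$ is Euclidean, $[r]=\{1,\dots,r\}$, $\avg_Sx=|S|^{-1}\sum_{i\in S}x_i$, and $\clip$ is the projection onto $[-1,1]$. The notation $\tO$ hides logarithmic factors.

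\section{Problem Formulation}
\label{sec:setup}

Each of the $m$ workers holds $n$ points, and all points are drawn independently from an unknown distribution $\mathcal D$. The loss $f(w,z)$ is defined for $w$ in a convex compact set $\cW\subset\mathbb R^d$, and $F(w)=\E_{z\sim\mathcal D}f(w,z)$. The goal is to output $\widehat w$ with $\|\nabla F(\widehat w)\|^2$ small. Workers send messages to the central machine, which replies by broadcast.

At most $b=\lfloor\alpha m\rfloor$ workers are Byzantine, where $\alpha<1/2$. Their identities are unknown, and are fixed before the data and the coins of the algorithm are drawn. They know $f$, $\mathcal D$ and the algorithm. They may collude and send anything.

\begin{definition}[Adversaries]
With \emph{private links}, the Byzantine messages are arbitrary functions of the Byzantine workers' own data and randomness and of all earlier broadcasts. An \emph{omniscient} adversary also sees all data, all messages and all coins.
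\end{definition}

The threat model stated in \cite{ghosh} grants knowledge of the algorithm and collusion, which private links allow. The proofs in \cite{ghosh,yin,zhu} also cover omniscient adversaries, so we treat both cases.

\begin{definition}[Sub-exponential variable]
A centered random variable $Y$ is $v$-sub-exponential if $\E e^{\lambda Y}\le e^{\lambda^2v^2/2}$ whenever $|\lambda|\le1/v$.
\end{definition}

\section{Compression at Worker Machines}
\label{sec:comp}

\begin{definition}[$\delta$-Approximate compressor~\cite{ghosh,ef}]
A map $\mathcal Q:\mathbb R^d\to\mathbb R^d$ is a $\delta$-approximate compressor, $\delta\in(0,1]$, if $\|\mathcal Q(x)-x\|^2\le(1-\delta)\|x\|^2$ for all $x$.
\end{definition}

In \cite{ghosh} a worker uploads one compressed vector per round. Such a vector can always carry a bit: for $x=(\pm1,0,\dots,0)$ we have $\|\mathcal Q(x)-x\|<1$, so the first coordinate keeps its sign. We therefore allow \emph{one bit per worker per round} and do our own quantization. The resulting protocol runs over any $\delta$-approximate compressor in the same number of rounds.

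Every message below lies in a finite alphabet and is sent with a fixed-length code. An honest value outside the alphabet is replaced by the nearest admissible one. Whatever a Byzantine worker sends is decoded as some admissible value.

\section{Robust Descent with Reweighted Samples}
\label{sec:algo}

The algorithm is given $\alpha$, a starting point $w_0$, a target $\epsilon$, and the positive constants $\hL,v,M,\Delta$ of Assumptions~\ref{a:smooth}--\ref{a:size} below. Fix any
\[
\iota\ge\log\big(30\,mnd\,(1+\kappa+M/v)\big),\qquad\text{and put } J=\lceil2\iota\rceil,\quad V=(4+\iota)v .
\]
Algorithm~\ref{alg:main} runs $R$ trials. In each trial a random worker, the \emph{leader}, takes local steps on a surrogate built from a robust gradient estimate. A final validation selects one iterate. Option~I is meant for private links and Option~II for omniscient adversaries.

\emph{Folds.} In Option I, $R=\lceil3\iota\rceil$ and each worker splits its data into disjoint folds of size $s=\lfloor n/(R(J+2)+1)\rfloor$. Each trial has its own \emph{pilot} fold and its own folds for the \emph{levels} $0,\dots,J$. One more fold is kept for validation. In Option II, $R$ is arbitrary and there is no splitting: every fold is the whole local sample and $s=n$.

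\emph{Step parameters.} For a large enough constant $C_1$, let
\[
\Lambda_0=C_1\hL\sqrt{\frac{d\iota}{s}},\qquad T=\Big\lceil\frac{\Lambda_0\Delta}{\epsilon}\Big\rceil,\qquad \Lambda=\frac{T\epsilon}{\Delta},\qquad L=\hL+\Lambda,\qquad \rho=\frac{\sqrt\epsilon}{5L}.
\]
Let $\Ball$ be the closed ball of radius $3\Delta/\sqrt\epsilon$ around $w_0$, and let $\cG=\Ball\cap(w_0+\frac{\rho}{\sqrt d}\mathbb Z^d)$. A point of $\Ball$ is \emph{rounded} to $\cG$ by rounding each coordinate towards $w_0$. This moves it by at most $\rho$.

\emph{Trimmed means.} Sort $m$ messages, breaking ties by worker index. Let $U^+$ contain all workers but the $b$ lowest, and $U^-$ all but the $b$ highest. The trimmed mean is the average over $U^+\cap U^-$. The \emph{cut points} are the lowest and the highest (message, index) pair in $U^+\cap U^-$. They tell each worker whether it lies in $U^+$ and in $U^-$.

The vector $\TM(w)$ is the coordinate-wise trimmed mean of the workers' empirical gradients at $w$ on a given fold. Each coordinate is sent as a multiple of $v/(mn)$ in $[-M-2v,M+2v]$.

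\emph{Queries.} Let $\Phi$ be the finite set of functions
\[
\phi_{w,k,h}(z)=\clip\Big(\frac{\partial_kf(w,z)-h}{V}\Big),\qquad w\in\cG,\quad k\in[d],\quad h\in v\mathbb Z,\quad |h|\le M+2v .
\]
In Option I a trial asks for the means of $K=dT$ functions in $\Phi$. A \emph{panel} of workers answers them by Algorithm~\ref{alg:reuse}. If $\alpha\le1/(4J)$, the panel consists of all workers. Otherwise $\alpha$ is so large that one honest worker has enough data, and the panel is the leader alone. In that case Algorithm~\ref{alg:reuse} is run with $(m,b,\alpha)$ replaced by $(1,0,0)$.

For $x,y\in\mathbb R^s$ write $\langle x,y\rangle_s=\frac1s\sum_jx_jy_j$ and $\|x\|_s^2=\langle x,x\rangle_s$. The vector $\phi_i^\ell\in[-1,1]^s$ lists the values of $\phi$ on the level-$\ell$ fold of worker $i$.

\begin{algorithm}[t]
\caption{Robust Descent with One-Bit Messages}
\label{alg:main}
\begin{algorithmic}[1]
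\FOR{each of $R$ trials}
\STATE The central machine draws a leader uniformly from $[m]$. Let $\hF$ be the leader's empirical loss on its pilot fold.
\FOR{$t=0,\dots,T-1$}
\STATE \underline{Option I:} for $k=1,\dots,d$ in turn, the leader sends the multiple $h$ of $v$ nearest to $\partial_k\hF(w_t)$, and $h$ is broadcast. Algorithm~\ref{alg:reuse} returns an answer $a$ to the query $\phi_{w_t,k,h}$. Set $g_{t,k}=h+Va$.
\STATE \underline{Option II:} the central machine broadcasts $g_t=\TM(w_t)$.
\STATE \underline{Leader:} forms $\Psi_t(x)=\hF(x)-\hF(w_t)+\langle g_t-\nabla\hF(w_t),x-w_t\rangle+\frac\Lambda2\|x-w_t\|^2$.
\STATE Starting at $w_t$, it iterates the projected step $x\mapsto x^+=\Pi_{\Ball}(x-\nabla\Psi_t(x)/L)$ until $\|x^+-x\|\le\rho$.
\STATE It rounds $x$ to a point $w_{t+1}\in\cG$ and sends it. The central machine broadcasts $w_{t+1}$.
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} among the $RT$ new iterates, a point $\widehat w$ that minimizes $\|\TM(w)\|$ on the validation fold.
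\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Reweighted Trimmed Mean (one query $\phi$)}
\label{alg:reuse}
\begin{algorithmic}[1]
\STATE \textbf{State:} worker $i$ keeps weights $u_i^0,\dots,u_i^J\in\mathbb R^s$, all zero at the start of the trial.
\FOR{$\ell=0,1,\dots,J$}
\STATE \underline{Worker $i$:} sends $y_i=\langle\mathbf 1+u_i^\ell,\phi_i^\ell\rangle_s$, rounded to a multiple of $1/(ms)$ in $[-2K,2K]$.
\STATE \underline{Central machine:} broadcasts $a^\ell=\clip(\text{trimmed mean of }y)$ and the two cut points.
\STATE If $\ell<J$, it then tosses a fair coin, and leaves the loop on tails.
\ENDFOR
\FOR{each $\ell$ such that level $\ell+1$ was reached}
\STATE Let $U$ be the set $U^+$ of level $\ell$ if $a^\ell\ge a^{\ell+1}$, and the set $U^-$ of level $\ell$ otherwise.
\STATE Each worker $i\in U$ sets $u_i^\ell\leftarrow u_i^\ell-(a^\ell-a^{\ell+1})\phi_i^\ell$.
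\ENDFOR
\STATE \textbf{Return} $a^0$.
\end{algorithmic}
\end{algorithm}

An update changes $\|u_i^\ell\|_s$ by at most $2$, so an honest $y_i$ never leaves $[-2K,2K]$.

\section{Distributed Learning with Private Links}
\label{sec:private}

\subsection{Main Results}

The first two assumptions are those of \cite{ghosh}.

\begin{assumption}
\label{a:smooth}
For every $z$ and $k$, the map $\partial_kf(\cdot,z)$ is $L_k$-Lipschitz. We write $\hL=(\sum_kL_k^2)^{1/2}$.
\end{assumption}

\begin{assumption}
\label{a:tail}
For every $w\in\cW$ and $k$, the variable $\partial_kf(w,z)-\partial_kF(w)$ is $v$-sub-exponential.
\end{assumption}

\begin{assumption}
\label{a:size}
We have $\|\nabla F\|\le M$ on $\cW$, $F(w_0)-\min_{\cW}F\le\Delta$, and $\Ball\subseteq\cW$.
\end{assumption}

The corresponding assumption in \cite{ghosh} asks for a ball with radius of order $(M+\sqrt\epsilon)\Delta/\epsilon$, where $\epsilon$ is the error reached there. To state the result, define
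\[
\theta=\Big(\frac{\kappa^2d\,(d^2+m)}{n}\Big)^{1/4}.
\]

\begin{theorem}
\label{thm:main}
There is a universal constant $C_2$ such that the following holds. Let $\alpha<1/2$, $n\ge C_2d^2\iota^3$ and
\[
\epsilon\ \ge\ C_2\,\iota^{12}\,(1+\theta)\,v^2d\Big[\frac{\alpha^2}{n}+\frac1{mn}\Big].
\]
Suppose that Assumptions~\ref{a:smooth}--\ref{a:size} hold and that the links are private. Then Algorithm~\ref{alg:main} with Option I returns a point with
\[
\|\nabla F(\widehat w)\|^2\le49\,\epsilon
\]
with probability at least $1-2e^{-\iota}$. It uses $\mathcal O(dT\iota^3)=\tO\big(d+d\sqrt{d/n}\,\hL\Delta/\epsilon\big)$ one-bit rounds.
\end{theorem}

The next bound applies the two-point argument of \cite{cgr,yin} to noise that is shared by all coordinates.

\begin{proposition}
\label{prop:lower}
Let $\kappa\ge d^{3/2}/n$ and let $\cW$ be a ball around $w_0$. Consider any algorithm, with unlimited communication. There are a problem satisfying Assumptions~\ref{a:smooth} and~\ref{a:tail} with $F(w_0)-\min_{\cW}F\le\Delta$, and an adversary with private links, for which $\|\nabla F(\widehat w)\|^2\ge\epsilon_*/200$ with probability at least $2/5$.
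\end{proposition}

\begin{remark}[Optimality]
If $n\ge\kappa^2d(d^2+m)$, then $\theta\le1$ and the two bounds match up to logarithms. For smaller $n$, Theorem~\ref{thm:main} still improves on \eqref{eq:old} by a factor $d/(1+\theta)$, up to logarithms. Note that $\theta$ depends polynomially on $\kappa$, while \eqref{eq:old} depends on the smoothness only logarithmically. We have not optimized the power of $\iota$.
\end{remark}

\begin{remark}[Communication]
At the optimal error, the number of rounds is $\tO(d+\kappa\sqrt{dn}/(\alpha^2+1/m))$. This also bounds the total number of bits that a worker sends. The iteration count in \cite{ghosh} is inversely proportional to \eqref{eq:old}, so it is linear in $n$ up to logarithms. For large $n$ we thus use fewer rounds, although each round carries a single bit. The price is local computation by the leader.
\end{remark}

\section{Distributed Learning with Omniscient Adversaries}
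\label{sec:omni}

An omniscient adversary can encode the honest data in its own messages. The broadcasts of one level then no longer limit what the iterates reveal about that level. Option II therefore falls back on a union bound over $\cG$.

\subsection{Main Results}

\begin{theorem}
\label{thm:omni}
There is a universal constant $C_3$ such that the following holds. Let $\alpha<1/2$, $n\ge C_3d\iota$ and
\[
\epsilon\ \ge\ C_3\,\iota\,v^2\Big[\frac{d\alpha^2}{n}+\frac{d^2}{(m-2b)n}\Big].
\]
Suppose that Assumptions~\ref{a:smooth}--\ref{a:size} hold. Then, against any omniscient adversary, Algorithm~\ref{alg:main} with Option II returns a point with $\|\nabla F(\widehat w)\|^2\le49\epsilon$ with probability at least $1-2^{-R}-e^{-d\iota}$. It uses $\mathcal O(RdT\iota)$ one-bit rounds.
\end{theorem}

\begin{remark}
In the range of $\alpha$ covered by \cite{ghosh} we have $m-2b\ge0.4m$, so this rate is never worse in order than \eqref{eq:old}. It is optimal up to a logarithm when $\alpha^2(m-2b)\ge d$. The failure probability in \cite{ghosh} is exponentially small in $d$. Here the choice $R=\lceil d\iota\rceil$ achieves that too, and affects only the number of rounds. Theorem~\ref{thm:main} gives its rate at inverse polynomial failure probability.
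\end{remark}

\section{Conclusion and Future Work}

With private links and enough samples per worker, a stationary point of a non-convex population loss can be found about as accurately as a single gradient can be estimated. This holds for any Byzantine minority and any compression factor. It remains open whether an adversary that reads the honest messages or data can force the term $d^2/(mn)$, and how far the requirement on $n$ can be lowered.

\begin{center}\large\textbf{APPENDIX}\end{center}

\section{Analysis of Algorithm~\ref{alg:main}}

\textbf{Notation:} Let $\cM$ be the set of honest workers and let $\cS=\{S\subseteq\cM:|S|\ge m-2b\}$. For $x\in\mathbb R^{\cM}$ put $\|x\|_\cS=\max_{S\in\cS}|\avg_Sx|$. Both $U^+\cap\cM$ and $U^-\cap\cM$ belong to $\cS$. The trimmed mean averages the $m-2b$ lowest messages in $U^+$, which are also the $m-2b$ highest in $U^-$. Hence
\begin{equation}
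\avg_{U^-\cap\cM}y\ \le\ \text{trimmed mean of }y\ \le\ \avg_{U^+\cap\cM}y .
\label{eq:sandwich}
\end{equation}
If $\alpha\le1/4$, then every $S\in\cS$ has $|S|\ge m/2$ and $|\cM\setminus S|\le2\alpha m$, and
\begin{equation}
|\avg_Sx|\le\frac2m\Big|\sum_{i\in\cM}x_i\Big|+\frac2m\Big|\sum_{i\in\cM\setminus S}x_i\Big|.
\label{eq:split}
\end{equation}

We choose $C_2$ and $C_3$ after $C_1$. In both theorems we may then assume that $\epsilon\ge v^2/(mn)$ and that $s/(d\iota)$ exceeds any given constant. So $\Lambda_0\le\hL$ and $T\le1+\kappa mn$. The radius of $\Ball$ divided by $\rho$ is $15(\hL\Delta/\epsilon+T)\le30(1+\kappa mn)$. It follows that
\begin{equation}
K=dT\le e^\iota\le2^J,\qquad \log|\cG|\le C_0d\iota,\qquad\log|\Phi|\le C_0d\iota,
\label{eq:sizes}
\end{equation}
where $C_0$ does not depend on $C_1$. Every scalar message has $\mathcal O(\iota)$ bits, and a query visits at most $J+1$ levels. This gives the round counts in both theorems.

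\subsection{Proof of Theorem~\ref{thm:main}}

We use three lemmas, which are proved afterwards.

\begin{lemma}[Descent]
\label{lem:descent}
For each trial there is an event $\mathcal E_0$, determined by the honest pilot folds and of probability at least $1-\frac12e^{-d\iota}$, on which the following holds for every honest leader.
\begin{enumerate}
\item[(a)] $|\partial_k\hF(w)-\partial_kF(w)|\le v$ for all $w\in\cG$ and $k\in[d]$.
\item[(b)] If $\frac1T\sum_{t<T}\|g_t-\nabla F(w_t)\|^2\le\epsilon/25$, then $\min_{1\le t\le T}\|\nabla F(w_t)\|\le5\sqrt\epsilon$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Trimmed mean]
\label{lem:tm}
Let $\mathcal A\subseteq\cG$ be fixed, $\tau\ge1$ and $s\ge2(\tau+\log2m)$. With probability at least $1-4d|\mathcal A|e^{-\tau}$, for all $w\in\mathcal A$ and all Byzantine messages,
\[
\|\TM(w)-\nabla F(w)\|^2\le\frac{Cv^2d}{s}\Big[\alpha^2\log(2m)+\frac{\tau}{m-2b}\Big].
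\]
\end{lemma}

\begin{lemma}[Reweighted trimmed mean]
\label{lem:reuse}
Let the panel have $m'$ workers, of which at most a fraction $\alpha'\le1/(4J)$ is Byzantine. Suppose that the queries $\phi_1,\dots,\phi_K\in\Phi$ and the Byzantine messages are functions of the earlier broadcasts and of a random variable $\Xi$. Suppose that $\Xi$, the honest level folds and the coins are independent. Then the answers $a_r$ of Algorithm~\ref{alg:reuse} and the means $\mu_r=\E_{z\sim\mathcal D}\phi_r(z)$ satisfy
\[
\frac1K\,\E\sum_{r=1}^K(a_r-\mu_r)^2\le CJ^2\gamma^2,\qquad
\gamma^2=\frac{\iota}{s}\Big(\alpha'^2+\frac1{m'}\Big)+\frac{\iota^5K(d+\alpha'm')}{(m's)^2}.
\]
\end{lemma}

Fix a trial and condition on all earlier ones. The folds of this trial are still unused. Condition also on an honest leader and on pilot folds in $\mathcal E_0$. The leader's values $h$ and $w_{t+1}$ are functions of its pilot fold and the broadcasts. Since the links are private, Lemma~\ref{lem:reuse} applies, with $(m',\alpha')$ equal to $(m,\alpha)$ or $(1,0)$.

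\emph{Clipping bias.} By Lemma~\ref{lem:descent}(a), each query $\phi=\phi_{w,k,h}$ has $|h-\partial_kF(w)|\le2v$. Let $Y=\partial_kf(w,z)-\partial_kF(w)$. Using $x_+\le ve^{x/v}$ and $\E e^{|Y|/v}\le2e^{1/2}$, we get
\[
|h+V\E_z\phi-\partial_kF(w)|\le\E(|Y|+2v-V)_+\le2ve^{1/2+2-V/v}\le\frac v{mn}.
\]
Therefore
\begin{equation}
\frac1T\,\E\sum_{t<T}\|g_t-\nabla F(w_t)\|^2\le CdV^2J^2\gamma^2+\frac{2dv^2}{(mn)^2}\le C\iota^4v^2d\,\gamma^2 .
\label{eq:mse}
\end{equation}

\emph{Size of $\gamma$.} Let $A=\alpha'^2+1/m'$. We have $s\ge cn/\iota^2\ge d^2\iota$. The panel is reduced to the leader only when $1<16J^2\alpha^2$. So for either panel,
\[
v^2dA/s\le C\iota^4\epsilon_* .
\]
Next, $K\le d+d\Lambda_0\Delta/\epsilon$. For the two parts of $K$ we use
\[
\frac{d(d+\alpha'm')}{(m's)^2}\le\frac{2d^2}{s}\cdot\frac As,\qquad
\frac{d+\alpha'm'}{m'^2}\le(d+\sqrt{m})A^2,\qquad
\Lambda_0\Delta(d+\sqrt m)\le C\iota^2v^2\theta^2 .
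\]
The middle bound follows from $\alpha'\le A^{1/2}$ and $1/m'\le A$. Together these give
\[
\gamma^2\le C\iota^4\frac As+C\iota^7\theta^2\,\frac{v^2d}{\epsilon}\Big(\frac As\Big)^2 .
\]
So the right side of \eqref{eq:mse} is at most $C\iota^{12}\epsilon_*+C\iota^{19}\theta^2\epsilon_*^2/\epsilon$. This is at most $\epsilon/250$ when $C_2$ is large.

\emph{Some trial succeeds.} By Markov's inequality, the hypothesis of Lemma~\ref{lem:descent}(b) holds with conditional probability at least $0.9$. Hence, given the earlier trials, a trial produces an iterate with $\|\nabla F\|\le5\sqrt\epsilon$ with probability at least $\frac12\cdot0.9\cdot0.9>\frac13$. All $R$ trials fail with probability at most $e^{-R/3}\le e^{-\iota}$.

\emph{Validation.} The $RT$ iterates are independent of the honest validation folds. Apply Lemma~\ref{lem:tm} to them with $\tau=4\iota$. Considering $\alpha\le1/4$ and $\alpha>1/4$ separately shows that $1/(m-2b)\le16(\alpha^2+1/m)$. So with probability at least $1-e^{-\iota}$, all their gradients are estimated with squared error at most $C\iota^3\epsilon_*\le\epsilon$. If in addition some trial has succeeded, then $\|\nabla F(\widehat w)\|\le7\sqrt\epsilon$. \qed

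\subsection{Proof of Theorem~\ref{thm:omni}}

Apply Lemma~\ref{lem:tm} with $s=n$, $\mathcal A=\cG$ and $\tau=\log(8d|\cG|)+d\iota\le Cd\iota$. With probability at least $1-\frac12e^{-d\iota}$, we have $\|\TM(w)-\nabla F(w)\|^2\le\epsilon/25$ for all $w\in\cG$ and all Byzantine messages. The event $\mathcal E_0$ is now the same for all trials. Some leader is honest with probability at least $1-2^{-R}$. On these three events, Lemma~\ref{lem:descent}(b) gives an iterate with $\|\nabla F\|\le5\sqrt\epsilon$, and validation loses at most $2\sqrt\epsilon/5$. \qed

\subsection{Proof of Lemma~\ref{lem:descent}}

Fix an honest worker and let $D=\nabla\hF-\nabla F$. For fixed $w$ and $k$, the Chernoff bound gives $\Pr(|D_k(w)|>v)\le2e^{-s/2}$. For fixed $x$ and $w$, we have $|\partial_kf(x,z)-\partial_kf(w,z)|\le L_k\|x-w\|$. Hoeffding's inequality then gives
\[
\Pr\Big(|D_k(x)-D_k(w)|>\frac{\Lambda_0}{4\hL}L_k\|x-w\|\Big)\le2e^{-C_1^2d\iota/32}.
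\]
Let $\mathcal E_0$ be the event that none of these deviations occurs, for any honest worker, any $k$ and any $x,w\in\cG$. By \eqref{eq:sizes} and a union bound, it has the stated probability when $C_1$ is large. It implies (a).

For (b), put $\zeta=L\rho=\sqrt\epsilon/5$. The map $D$ is $2\hL$-Lipschitz and $\Lambda_0\le\Lambda$. Rounding $x$ therefore shows that $\|D(x)-D(w)\|\le\frac\Lambda4\|x-w\|+2\zeta$ for all $x\in\Ball$ and $w\in\cG$. Let $\eta_t=\|g_t-\nabla F(w_t)\|+2\zeta$, so that $\sum_t\eta_t^2\le9T\zeta^2$. For $x\in\Ball$,
\begin{equation}
\|\nabla\Psi_t(x)-\Lambda(x-w_t)-\nabla F(x)\|\le\tfrac\Lambda4\|x-w_t\|+\eta_t .
\label{eq:grad}
\end{equation}
Integrating along the segment from $w_t$ to $x$ gives
\begin{equation}
F(x)-F(w_t)\le\Psi_t(x)-\tfrac{3\Lambda}8\|x-w_t\|^2+\eta_t\|x-w_t\|
\le\Psi_t(x)-\tfrac\Lambda4\|x-w_t\|^2+\frac{2\eta_t^2}{\Lambda}.
\label{eq:value}
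\end{equation}

We prove by induction on $t$ that
\begin{equation}
\Psi_t(w_{t+1})\le2\zeta^2/\Lambda\qquad\text{and}\qquad\|\nabla\Psi_t(w_{t+1})\|\le2\zeta .
\label{eq:ind}
\end{equation}
Assume this for all smaller indices, and let $x\in\Ball$ satisfy $\Psi_t(x)\le2\zeta^2/\Lambda$. Summing \eqref{eq:value} along $w_0,\dots,w_t,x$ yields
\begin{equation}
\frac\Lambda4\Big(\sum_{j<t}\|w_{j+1}-w_j\|^2+\|x-w_t\|^2\Big)\le\Delta+\frac{20T\zeta^2}{\Lambda}\le2\Delta .
\label{eq:path}
\end{equation}
By Cauchy--Schwarz, $\|x-w_0\|^2\le8T\Delta/\Lambda=8\Delta^2/\epsilon$. So $x$ is interior to $\Ball$.

Since $\Psi_t$ is $L$-smooth, each projected step lowers it by at least $\frac L2\|x^+-x\|^2$. Hence the leader stops, and every point it computes has $\Psi_t\le\Psi_t(w_t)=0$. These points are all interior, so the projection is never active. The last $x$ therefore has $\|\nabla\Psi_t(x)\|\le L\rho=\zeta$. Rounding raises the gradient norm by at most $\zeta$, and the value by at most $\zeta\rho+L\rho^2/2\le2\zeta^2/\Lambda$. This proves \eqref{eq:ind}.

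By \eqref{eq:grad} and \eqref{eq:ind}, $\|\nabla F(w_{t+1})\|\le2\zeta+\eta_t+\frac54\Lambda\|w_{t+1}-w_t\|$. Take root mean squares over $t<T$, and use \eqref{eq:path} with $t=T-1$ and $x=w_T$. The result is at most $5\zeta+\frac54\sqrt{8\epsilon}<5\sqrt\epsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:tm}}

Fix $w$ and $k$, and let $x_i$ be the error of the empirical partial derivative of honest worker $i$. For nonempty $I\subseteq\cM$ and $0<\xi\le|I|s/2$, the Chernoff bound gives
\[
\Pr\Big(\Big|\sum_{i\in I}x_i\Big|>v\sqrt{2|I|\xi/s}\Big)\le2e^{-\xi}.
\]
Use this once with $I=\cM$ and $\xi=\tau$, and for every $I$ with $\xi=\tau+|I|\log2m$. There are at most $m^j$ sets of size $j$, so all these bounds hold with probability at least $1-4e^{-\tau}$.

The singletons give $|x_i|\le v$, so honest values stay in range and are only rounded. If $\alpha>1/4$, use the bound for $I=S$ directly. If $\alpha\le1/4$, use \eqref{eq:split}. In both cases,
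\[
\|x\|_\cS^2\le\frac{Cv^2}{s}\Big[\alpha^2\log(2m)+\frac\tau{m-2b}\Big].
\]
By \eqref{eq:sandwich}, coordinate $k$ of $\TM(w)$ has error at most $\|x\|_\cS+v/(mn)$. A union bound over $w$ and $k$ finishes the proof. \qed

\section{Analysis of Algorithm~\ref{alg:reuse}}

In this section $m,\alpha,b,\cM$ and $\cS$ refer to the panel, and $N=ms$. Thus $\alpha\le1/(4J)$, $N\le e^\iota$ and $\gamma^2\ge\iota/N$. When a level is fixed we omit its superscript on $u_i$ and $\phi_i$. The index $i$ always denotes a worker and $r$ a query.

\subsection{Proof of Lemma~\ref{lem:reuse}}

The next lemma supplies reference weights. Its confidence parameter $B$ affects their size but not their accuracy.

\begin{lemma}[Reference weights]
\label{lem:ref}
Fix a level and a constant $C_4$. There is an event $\mathcal E_1$, determined by the honest folds of that level, with $\Pr(\mathcal E_1)\ge1-2/N$ and the following property. Fix a list of at most $K$ functions in $\Phi$, and let $0<B\le C_4K\iota$. On $\mathcal E_1$, outside an event of probability at most $e^{-B}$, there are vectors $u_i^*\in\mathbb R^s$ such that
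\[
\frac1m\sum_{i\in\cM}\|u_i^*\|_s^2\le\frac{CB}{N}
\qquad\text{and}\qquad
\big|\avg_{S}\langle\mathbf 1+u_i^*,\phi_i\rangle_s-\E_z\phi\big|\le C\gamma
\]
for every $\phi$ in the list and every $S\in\cS$. Here $C$ depends only on $C_4$.
\end{lemma}

Regard the coins as drawn in advance and revealed when they are tossed. Let $Q_\ell\subseteq[K]$ be the set of queries that reach level $\ell$. It depends only on the coins, and $|Q_\ell|$ is binomial with parameters $K$ and $2^{-\ell}$. For $r\in Q_\ell$ let $e_r^\ell=a_r^\ell-\mu_r\in[-2,2]$. Define
\[
E_\ell^2=\frac{2^\ell}{K}\,\E\sum_{r\in Q_\ell}(e_r^\ell)^2 .
\]
We must show that $E_0\le CJ\gamma$.

\paragraph*{Counting transcripts}
Fix $\ell$. Condition on the coins, on $\Xi$ and on the folds of all other levels. The honest level-$\ell$ folds remain i.i.d. They affect the rest of the protocol only through the level-$\ell$ broadcasts. Each such broadcast is determined by a sum of messages and two cut points, so it takes at most $(CmNK)^3\le e^{C_5\iota}$ values. With $q=|Q_\ell|\ge1$, the list of queries that reach level $\ell$ therefore lies in a fixed family of at most $e^{C_5q\iota}$ lists.

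Apply Lemma~\ref{lem:ref} to each list in this family, with $B=(C_5+1)q\iota$. We obtain an event $\mathcal F_\ell$, of probability at most $3/N$ given the coins, outside which there are weights with
\begin{equation}
\frac1m\sum_{i\in\cM}\|u_i^*\|_s^2\le C\gamma^2|Q_\ell|,\qquad
\big|\avg_S\langle\mathbf 1+u_i^*,(\phi_r)_i\rangle_s-\mu_r\big|\le C\gamma\quad(r\in Q_\ell,\ S\in\cS).
\label{eq:ref}
\end{equation}
If $Q_\ell$ is empty, take $u^*=0$. These weights depend on the whole run. This does no harm, because the next step holds for each outcome separately.

\paragraph*{One level}
Let $\ell<J$, assume \eqref{eq:ref}, and let $W=\sum_{i\in\cM}\|u_i-u_i^*\|_s^2$. This potential changes only at queries $r\in Q_{\ell+1}$. Fix such a query and drop its index. Let $\chi=a^\ell-a^{\ell+1}=e^\ell-e^{\ell+1}$ and $S=U\cap\cM\in\cS$.

If $\chi>0$, then $a^\ell>-1$, so the trimmed mean is at least $a^\ell$. By \eqref{eq:sandwich}, $\avg_Sy\ge a^\ell$. If $\chi<0$, then in the same way $\avg_Sy\le a^\ell$. Let $\gamma'=C\gamma+1/N$ cover the error in \eqref{eq:ref} and the rounding of $y_i$. In both cases,
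\[
\chi\,\avg_S\langle u_i-u_i^*,\phi_i\rangle_s\ge\chi e^\ell-|\chi|\gamma' .
\]
Note that $\|\phi_i\|_s\le1$, that $\chi^2-2\chi e^\ell=(e^{\ell+1})^2-(e^\ell)^2$, and that $|\chi|\le|e^\ell|+|e^{\ell+1}|$. So the update increases $W$ by at most
\[
|S|\big(\chi^2-2\chi e^\ell+2|\chi|\gamma'\big)\le|S|\Big[(|e^{\ell+1}|+\gamma')^2-(|e^\ell|-\gamma')^2\Big].
\]
We have $(1-2\alpha)m\le|S|\le m$. The potential is nonnegative and starts at a value at most $Cm\gamma^2|Q_\ell|$. Summing over the queries gives
\[
(1-2\alpha)\sum_{r\in Q_{\ell+1}}(|e_r^\ell|-\gamma')^2\le C\gamma^2|Q_\ell|+\sum_{r\in Q_{\ell+1}}(|e_r^{\ell+1}|+\gamma')^2 .
\]
Take square roots and use the triangle inequality. On $\mathcal F_\ell$, use $|e_r^\ell|\le2$ instead. For every outcome we obtain
\begin{equation}
\Big(\sum_{r\in Q_{\ell+1}}(e_r^\ell)^2\Big)^{1/2}\le\frac1{\sqrt{1-2\alpha}}\Big(\sum_{r\in Q_{\ell+1}}(e_r^{\ell+1})^2\Big)^{1/2}+\big(C\gamma+2\cdot\mathbf 1_{\mathcal F_\ell}\big)\sqrt{|Q_\ell|}.
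\label{eq:level}
\end{equation}

\paragraph*{Recursion over levels}
The coin that forwards a query to level $\ell+1$ is tossed after $a^\ell$ is determined. Hence
\[
\E\sum_{r\in Q_{\ell+1}}(e_r^\ell)^2=\frac12\,\E\sum_{r\in Q_\ell}(e_r^\ell)^2 .
\]
Also $\E[\mathbf 1_{\mathcal F_\ell}|Q_\ell|]\le\frac3N\E|Q_\ell|\le3\gamma^2K2^{-\ell}$. Take $L^2$ norms in \eqref{eq:level} and multiply by $\sqrt{2^{\ell+1}/K}$. This gives
\[
E_\ell\le(1-2\alpha)^{-1/2}E_{\ell+1}+C\gamma .
\]

At level $J$ the weights stay zero. By Cauchy--Schwarz, $|\avg_S\langle u_i^*,\phi_i\rangle_s|^2\le\frac2m\sum_i\|u_i^*\|_s^2$ for $S\in\cS$. So \eqref{eq:ref} and \eqref{eq:sandwich} give $|e_r^J|\le C\gamma\sqrt{|Q_J|}$ outside $\mathcal F_J$. Since $K\le2^J$, we have $\E|Q_J|^2\le2\E|Q_J|$, and thus $E_J\le C\gamma$.

Finally, $(1-2\alpha)^{-J/2}\le(1-2\alpha J)^{-1/2}\le\sqrt2$. Unrolling the recursion gives $E_0\le CJ\gamma$. \qed

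\subsection{Proof of Lemma~\ref{lem:ref}}

We need two published inequalities. Below, $\sigma$ is a vector of independent uniform signs. We also use Massart's bound: for a finite set $X$ of vectors, $\E\max_{x\in X}|\langle\sigma,x\rangle|\le\sqrt{2\log(2|X|)}\,\max_{x\in X}\|x\|$.

\begin{fact}[{\cite[Theorem 3]{maurey}}, for signs]
\label{f:maurey}
For convex $g$, let $\tilde g(x)=\inf_y\{g(x-y)+\|y\|^2/16\}$. Then $\E e^{\tilde g(\sigma)}\,\E e^{-g(\sigma)}\le1$.
\end{fact}

Take $g(\sigma)=\sup_{x\in X}\langle\sigma,x\rangle$ for a bounded set $X$. Since $\|y\|^2/16-\langle y,x\rangle\ge-4\|x\|^2$, Fact~\ref{f:maurey} and Jensen's inequality give
\begin{equation}
\E\exp\sup_{x\in X}\big(\langle\sigma,x\rangle-4\|x\|^2\big)\le\exp\Big(\E\sup_{x\in X}\langle\sigma,x\rangle\Big).
\label{eq:offset}
\end{equation}

\begin{fact}[{\cite[Theorem 1]{sst}}, for the square loss]
\label{f:sst}
Let $\cH$ be a class of functions with values in $[-1,1]$. Let $\mathcal R$ be the supremum of $\E\sup_{\psi\in\cH}|\frac1{N'}\sum_j\sigma_j\psi(x_j)|$ over all choices of $N'\ge3$ points $x_j$. For an i.i.d.\ sample of size $N'$, with probability at least $1-p$, every $\psi\in\cH$ satisfies
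\[
\E\psi^2\le\frac2{N'}\sum_j\psi(x_j)^2+C\Big(\mathcal R^2\log^3N'+\frac{\log(1/p)}{N'}\Big).
\]
\end{fact}

Let $z_{ij}$, for $i\in\cM$ and $j\in[s]$, be the honest points of the level. For a function $\psi(i,z)$ put
\[
\hP\psi=\frac1N\sum_{i\in\cM}\sum_{j\in[s]}\psi(i,z_{ij}),\qquad \sP\psi=\frac1m\sum_{i\in\cM}\E_z\psi(i,z).
\]
For $S\in\cS$ and $\phi\in\Phi$ define the \emph{atom}
\[
\psi_{S,\phi}(i,z)=\frac{m}{2|S|}\,\mathbf 1\{i\in S\}\,\phi(z)\in[-1,1].
\]
A function $u(i,z)$ defines weight vectors $u_i=(u(i,z_{ij}))_j$, and
\begin{equation}
2\hP\big((1+u)\psi_{S,\phi}\big)=\avg_S\langle\mathbf 1+u_i,\phi_i\rangle_s,\qquad
2\sP\psi_{S,\phi}=\E_z\phi,\qquad
\hP u^2=\frac1m\sum_{i\in\cM}\|u_i\|_s^2 .
\label{eq:dict}
\end{equation}
Let $\cH$ be the convex hull of all atoms and their negatives. Let $\cH'\subseteq\cH$ be the same hull formed from the listed $\phi$ only.

\paragraph*{The event $\mathcal E_1$}
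Let $\nu=C\iota^4(d+\alpha m)/N$, and let $\mathcal E_1$ be the event that
\begin{equation}
\sP\psi^2\le8\hP\psi^2+\nu\qquad\text{for all }\psi\in\cH .
\label{eq:rip}
\end{equation}
To bound its probability, draw $N'=\lceil N/4\rceil$ indices independently and uniformly from $\cM$. Pair each index with the next unused point of that worker, or with a fresh point if the worker has none left. The pairs are i.i.d.

Since $|\cM|\ge3m/4$, each worker is drawn at most $s/2$ times in expectation. So some worker runs out with probability at most $me^{-s/6}\le1/N$. There are at most $|\Phi|(m+1)^{2b}$ atoms, and Massart's bound gives $\mathcal R^2\le C\iota(d+\alpha m)/N$. Apply Fact~\ref{f:sst} with $p=1/N$. Its left side is at least $\sP\psi^2$. If no worker runs out, its empirical term is at most $8\hP\psi^2$. Hence $\Pr(\mathcal E_1)\ge1-2/N$.

\paragraph*{An exponential moment}
Let $\lambda=B/(N\gamma)$ and
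\[
Z=N\sup_{\psi\in\cH'}\Big[\lambda(\hP-\sP)\psi-8\lambda^2(\hP+\sP)\psi^2\Big].
\]
We symmetrize while keeping the quadratic term, as in \cite{lrs}. Let $z'_{ij}$ be an independent copy of the data, and put $x_{ij}(\psi)=\lambda(\psi(i,z_{ij})-\psi(i,z'_{ij}))$. Then $4x_{ij}^2\le8\lambda^2(\psi(i,z_{ij})^2+\psi(i,z'_{ij})^2)$. By Jensen's inequality, and then by exchanging $z_{ij}$ with $z'_{ij}$ at random,
\[
\E e^Z\le\E\exp\sup_{\psi\in\cH'}\sum_{i,j}\big(x_{ij}-4x_{ij}^2\big)=\E\exp\sup_{\psi\in\cH'}\big(\langle\sigma,x(\psi)\rangle-4\|x(\psi)\|^2\big).
\]
Fix both samples and let $X_i(\phi)=\frac1s\sum_j\sigma_{ij}(\phi(z_{ij})-\phi(z'_{ij}))$. A linear function on $\cH'$ is maximized at an atom or its negative. By \eqref{eq:split} and Massart's bound, with maxima over the listed $\phi$,
\begin{align*}
\E_\sigma\sup_{\psi\in\cH'}\langle\sigma,x(\psi)\rangle
&=\frac{\lambda N}2\,\E_\sigma\max_\phi\|X(\phi)\|_\cS\\
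&\le\lambda N\,\E_\sigma\Big[\max_\phi\frac1m\Big|\sum_{i\in\cM}X_i(\phi)\Big|+2\alpha\max_{\phi,i}|X_i(\phi)|\Big]\\
&\le C\lambda N\Big[\sqrt{\frac{\log2K}{N}}+\alpha\sqrt{\frac{\log2mK}{s}}\Big]\le C\lambda N\gamma .
\end{align*}
By \eqref{eq:offset}, $\E e^Z\le e^{C\lambda N\gamma}$. So $Z\le C\lambda N\gamma+B$ with probability at least $1-e^{-B}$.

\paragraph*{Construction of the weights}
Assume this bound on $Z$, and assume \eqref{eq:rip}. Define the concave function
\[
G(\psi)=(\hP-\sP)\psi-72\lambda\hP\psi^2 .
\]
The definition of $\gamma$ and the bound $B\le C_4K\iota$ give $B\nu/N\le C\gamma^2$. Hence, for all $\psi\in\cH'$,
\[
G(\psi)\le\frac{Z}{\lambda N}+8\lambda\nu\le C\gamma+\gamma+\frac{8B\nu}{N\gamma}\le C\gamma .
\]
Let $\psi^*$ maximize $G$ over the polytope $\cH'$, and put $u^*=-144\lambda\psi^*$. The derivative of $G$ at $\psi^*$ in the direction $\psi-\psi^*$ is nonpositive. After rearranging, this reads
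\[
\hP\big((1+u^*)\psi\big)-\sP\psi\le G(\psi^*)-72\lambda\hP(\psi^*)^2\qquad\text{for all }\psi\in\cH' .
\]
Taking $\psi=0$ gives $\hP(u^*)^2\le288\lambda G(\psi^*)\le CB/N$. Taking $\psi=\pm\psi_{S,\phi}$ gives $|\hP((1+u^*)\psi_{S,\phi})-\sP\psi_{S,\phi}|\le C\gamma$. By \eqref{eq:dict}, these are the two claims. \qed

\section{Proof of Proposition~\ref{prop:lower}}

Take $w_0=0$, and for each sign consider
\[
f(w,z)=\frac{\hL}{2\sqrt d}\|w\|^2-z\langle\mathbf 1,w\rangle,\qquad z\sim\mathcal N(\pm\mu,v^2),\qquad\mu=\frac v{10}\max\Big\{\frac\alpha{\sqrt n},\frac1{\sqrt{mn}}\Big\}.
\]
Assumptions~\ref{a:smooth} and~\ref{a:tail} hold with $L_k=\hL/\sqrt d$. The initial gap is at most $d^{3/2}\mu^2/(2\hL)\le\Delta$. The two population gradients are at distance $2\mu\sqrt d$ at every point. So every output \emph{fails} for at least one sign, meaning that $\|\nabla F\|^2\ge d\mu^2\ge\epsilon_*/200$. By Pinsker's inequality, the two laws of $j$ samples are within total variation distance $\mu\sqrt j/v$.

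If $\alpha\le m^{-1/2}$, use no Byzantine workers. The two laws of the full data are within distance $1/10$, so for one sign the output fails with probability at least $0.45$.

Otherwise, let $p_\pm$ be the two densities of one worker's data, and let $\omega\le\alpha/10$ be their total variation distance. Make each worker Byzantine independently with probability $\omega/(1+\omega)$. Under the sign $\pm$, a Byzantine worker follows the protocol on a fake sample with density $(p_\mp-p_\pm)_+/\omega$. Under either sign, each worker then acts on a sample with density $\max(p_+,p_-)/(1+\omega)$. The output has the same law in both cases, so for one sign it fails with probability at least $1/2$. By Markov's inequality, more than $\alpha m$ workers are Byzantine with probability at most $1/10$. Hence some fixed set of at most $\alpha m$ Byzantine workers causes failure with probability at least $2/5$. \qed

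\end{document}
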